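# Delisted: The Capital Cost of Protecting DeFi Lending by Revoking Permissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chitra, Schneider, and Thogiti show that a lending facility with $N$ borrowing types can be protected against one failed collateral source for $\Theta(\sqrt N)$ extra capital, provided its permission graph may be chosen freely. Lenders in a running facility have already decided which collateral they accept. We ask what protection costs when the curator may revoke permissions but may not grant any. We keep their batch, single-failure model, with service and account count proportional to $N$, and we assume that balances are bounded away from zero and from the account ceiling. The worst-case cost is then governed by the facility's idle capital $\Delta_0$. With no idle capital, it is $\Theta(\sqrt{N\log N})$. In general, it is $O(\sqrt{N(\Delta_0+\log N)\log N})$. The exponent is sharp: for all $\gamma\in(0,1)$ and $\varepsilon>0$, some facilities with $\Delta_0\le N^\gamma$ require $N^{(1+\gamma)/2-\varepsilon}$ extra capital, however their balances are rearranged.

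## 1 Introduction

A cheaper lending design can expose depositors to collateral they never chose. Chitra, Schneider, and Thogiti [1] optimize borrowing permissions together with the junior capital that pays lenders after a failure. In one calibration, the selected graph raises the capital exposed to the Kelp group from about 496 to about 37,743 WETH. The loss is covered, but the redesign needs permissions that the isolated markets did not grant. Delisting a collateral type asks no lender to accept anything new.

We ask how far delisting alone can go. The curator inherits a graph that already provides the promised service. She may delete edges and adjust balances, and she must preserve the service exactly. Starting from complete access, she can reach the square-root optimum of [1]. Other graphs may owe their service to rare edges, each of which matters for a different request.

The answer depends on the working capital $\Delta_0$ held beyond the largest permitted request. Under the scale and balance conditions of Assumption 1, we prove the following bounds on extra capital.

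| Idle capital | Sufficient for every facility | Necessary for some facilities |
|---|---|---|
| $\Delta_0=0$ | $O(\sqrt{N\log N})$ | $\Omega(\sqrt{N\log N})$ |
| $\Delta_0\le N^\gamma$, $0<\gamma<1$ | $O(N^{(1+\gamma)/2}\sqrt{\log N})$ | $N^{(1+\gamma)/2-\varepsilon}$, for any fixed $\varepsilon>0$ |

A facility that runs without idle capital therefore contains a nearly optimal design among its existing permissions. A facility with only $\sqrt N$ idle units, the same order as the unrestricted optimum, can require nearly $N^{3/4}$. Up to subpolynomial factors, the worst case is the geometric mean of size and idle capital.

Section 2 defines the problem and reduces it to approximate service. Section 3 treats facilities with no idle capital. Section 4 proves the general upper bound, and Section 5 constructs facilities that match its exponent.

## 2 Lending model and permitted changes

### 2.1 Service and exposure

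We use the model of [1]. A bipartite permission graph $G$ joins $N$ borrowing types to $M$ accounts. Account $f$ has balance $a_f\in[0,1]$, and $a(S)=\sum_{f\in S}a_f$. Write $N_G(U)$ for the accounts adjacent to a type set $U$, and $\Gamma_G(S)$ for the types adjacent to an account set $S$.

The facility must fund every observed batch $x\in[0,1]^N$ of total at most $s$. Loans may be split among permitted accounts. For integer $s$, max-flow/min-cut makes this equivalent to
$$
a(N_G(U))\ge |U|\qquad\text{whenever }|U|\le s \tag{1}
$$
[1, Claim 1]. We then call $(G,a)$ *serviceable*. Its *idle capital* is $\Delta_0=a([M])-s$.

One failed type can empty every account it reaches. A common junior pool must therefore hold $K^0(G,a)=\max_i a(N_G(i))$, which is at most the largest type degree. A *hole* is a pair $(U,S)$ of a type set and an account set with no edge between them.

### 2.2 Retrofits

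A *retrofit* of $G$ is a serviceable pair $(H,a')$ with $H\subseteq G$ and $a'\in[0,1]^M$. Its *extra capital* is $\Delta+J$, where
$$
\Delta=a'([M])-s,\qquad J=K^0(H,a').
$$
Let $\operatorname{Ret}(G,s)$ be the least extra capital of a retrofit. Under the bounded incremental prices of [1], extra funding cost is within constant factors of extra capital.

Without the restriction $H\subseteq G$, the minimum is $\Theta(\sqrt N)$ when $s/N$ is bounded away from zero and one, $M=\Theta(N)$, and $M-s=\Omega(N)$ [1, Proposition 2].

**Assumption 1 (Comparable scale and interior balances).** *For a fixed $\beta\in(0,1/2]$, the facility $(G,a)$ is serviceable, $s$ is an integer, and*
$$
\beta N\le s<N,\qquad M\le N/\beta,\qquad \beta\le a_f\le1-\beta\quad(f\in[M]).
$$

Implied constants may depend on $\beta$, and $N$ is sufficiently large. Our upper bounds only multiply all balances by one factor of at least one, so no lender is forced out. Our lower bounds hold for every $a'\in[0,1]^M$.

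### 2.3 From a small shortfall to exact service

Say that $H\subseteq G$ has *shortfall at most $E$* if $a(N_H(U))\ge|U|-E$ whenever $|U|\le s$.

**Claim 1 (Removing a shortfall).** *Suppose $H$ has shortfall at most $E$, where $0<E\le\beta s/8$, and type degrees at most $d$. Under Assumption 1,*
$$
\operatorname{Ret}(G,s)\le\Delta_0+d+O(E+N/E).
$$

*Proof.* Put $\epsilon=4E/s$ and $\hat a=(1+\epsilon)a$. For $s/2\le|U|\le s$,
$$
\hat a(N_H(U))\ge(1+\epsilon)(|U|-E)>|U|. \tag{2}
$$
It remains to serve sets of at most $s/2$ types.

Call a set $X$ of at most $s$ types *saturating* if some allocation $z$ in $(G,\hat a)$ funds unit requests on $X$ and exhausts $N_H(X)$. The empty set qualifies. Choose a largest saturating set $X$, and let $r$ be the balances that its allocation leaves. By (2), $|X|<s/2$.

We claim that $r(N_H(U))\ge|U|$ for every $U$ disjoint from $X$ with $|U|\le s/2$. Otherwise take a minimal violating set $U$. The maximum flow in $H$ from unit requests on $U$ into $r$ is
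$$
\min_{W\subseteq U}\{|U\setminus W|+r(N_H(W))\}=r(N_H(U)).
$$
Adding this flow to $z$ exhausts $N_H(X\cup U)$. Since $|X\cup U|\le s$, augmenting paths in $G$ complete the allocation without reducing any account's use. Then $X\cup U$ is saturating, a contradiction. Thus $z$ and the residual balances serve all small sets.

We still have to bound the degrees in the support of $z$. Cancel cycles, preserving row and column sums, until the support is a forest. Root each tree at a type, and add a further $\epsilon a_f$ to every account. Each type keeps the edge to its parent and the edges to its first $\lceil1/(\epsilon\beta)\rceil$ children, or to all its children if it has fewer.

A type that loses no edge still uses $z$. Any other type draws its unit from the new money in its retained children. These draws do not conflict, because each account has one parent.

Add the retained edges to $H$. The final balances satisfy $(1+2\epsilon)a_f\le(1+\beta)(1-\beta)\le1$. Working capital rises by $O(E)$, and each type degree rises by $O(N/E)$. ∎

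## 3 Facilities with no idle capital

When $\Delta_0=0$, every account accepts more than $N-s$ types. At a fixed interior service fraction, the inherited exposure is therefore linear. Almost all of it can be removed.

**Proposition 1 (The cost without idle capital).** *Under Assumption 1, if $\Delta_0=0$ then $\operatorname{Ret}(G,s)=O(\sqrt{N\log N})$. For every fixed $\theta\in(0,1)$, there are serviceable facilities with $s=\lfloor\theta N\rfloor$, all balances $1/2$, and $\Delta_0=0$ for which $\operatorname{Ret}(G,s)=\Omega(\sqrt{N\log N})$.*

Uniform sampling can discard an indispensable matching. We instead sample from an average of allocations, one for each account.

**Claim 2 (Sampling from stressed allocations).** *If $\Delta_0=0$ and $1\le E\le M$, some $H\subseteq G$ has shortfall at most $E$ and type degrees $O((M/E)\log(MN))$.*

*Proof.* Fix an account $f$. Fewer than $s$ types avoid it, since $s$ such types would reach at most $s-a_f$. Fund unit requests for all these types. Give every other type weight one on its edge to $f$, ignoring the balance there. Call the resulting edge weights $y^f$. Each type has total weight one.

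If $f\in S$, at most $s-a(S)$ of this weight lies outside $S$. Hence, for nonempty $S$, the numbers
$$
t_i=\frac1{|S|}\sum_{f\in S}\sum_{g\in S}y^f_{ig}\in[0,1]
$$
satisfy $\sum_it_i\ge N-s+a(S)$.

Put $\lambda=4(M/E)\ln(MN)$. Keep each edge $(i,g)$ independently with probability $1-\exp(-\frac\lambda M\sum_fy^f_{ig})$. Expected type degrees are at most $\lambda$, so all are $O(\lambda)$ with high probability.

Fix $S$ with $a(S)\ge E$, and put $\kappa=\lambda|S|/(2M)\ge2\ln(MN)$. The indicators $I_i$ of $i\in\Gamma_H(S)$ are independent, and $\Pr(I_i=0)\le e^{-2\kappa t_i}$. By convexity in $t_i$,
$$
\mathbb E\,e^{\kappa(t_i-I_i)}\le e^{-\kappa t_i}+e^{-\kappa(1-t_i)}\le1+e^{-\kappa}.
$$
Markov's inequality gives
$$
\Pr\big(|\Gamma_H(S)|<N-s+a(S)-E\big)\le e^{-\kappa E}(1+e^{-\kappa})^N\le2(MN)^{-2|S|}.
$$
There are at most $M^j$ sets of size $j$, so with high probability none of these events occurs.

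Now take $|U|\le s$, and let $S$ be the complement of $N_H(U)$. If $a(S)<E$, then $U$ reaches more than $s-E$. Otherwise $|U|\le N-|\Gamma_H(S)|\le a(N_H(U))+E$. ∎

*Proof of Proposition 1.* Claims 1 and 2 with $E=\sqrt{N\ln N}$ give the upper bound.

For the lower bound, give each of $s$ *local* types its own two accounts of balance $1/2$. The other $N-s$ *common* types may use every account. This facility is serviceable and has $\Delta_0=0$.

Suppose a retrofit has $\Delta,J\le Q=c\sqrt{N\ln N}$. Each local type has an account with new balance at least $1/2$; mark one. A common type keeps at most $2Q$ marked accounts. At least $s/2$ marked accounts therefore keep at most $4Q(N-s)/s$ common types each.

Put $u=\lfloor2Q\rfloor+1$. A random set of $u$ common types avoids any one of these accounts with probability at least
$$
\left(1-\frac{4Q(N-s)/s}{N-s-u}\right)^u=e^{-O(Q^2/N)}\ge N^{-1/4},
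$$
provided $c=c(\theta)$ is small. Some such set avoids $u$ marked accounts. Add to it every local type except the owners of those $u$ accounts. The resulting $s$ types reach at most $s+Q-u/2<s$, contradicting (1). ∎

## 4 Retrofitting a facility with idle capital

With idle capital, one account may be avoided by many more than $s$ types, so the allocations in Claim 2 need not exist. We use a uniform sample and then repair its worst holes.

**Proposition 2 (The general retrofit bound).** *Under Assumption 1,*
$$
\operatorname{Ret}(G,s)=O\Big(\sqrt{N(\Delta_0+\log N)\log N}\Big).
$$

Set
$$
E=\Big\lceil\sqrt{N(\Delta_0+\ln N)\ln N}\Big\rceil,\quad D=\lfloor\Delta_0/\beta\rfloor+1,\quad \nu=\frac E{2D},\quad \tau=s+3E.
$$
For large $N$, we have $E\ge D\ge\Delta_0$ and $E^2\ge4MD$. We may assume $3E+1\le\beta s/8$. Otherwise the unchanged facility already has extra capital $O(N)=O(E)$.

Any $D$ accounts hold more than $\Delta_0$. By (1), fewer than $s$ types avoid all of them in $G$. Let $Q(U)$ be the set of accounts with at most $\nu$ neighbors in $U$, counted in $G$. It follows that
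$$
|Q(U)\cap Q(U')|\ge D\quad\Longrightarrow\quad|U\cup U'|\le s+2\nu D=s+E. \tag{3}
$$
Call a hole $(U,S)$ *admissible* if $|U|\le s+E$.

### 4.1 A sample and a repair step

**Claim 3 (Surviving holes were already sparse).** *Some $H_1\subseteq G$ has type degrees $O(ND\log N/E)$ and the following property. Every admissible hole of $H_1$ with $|U|+a(S)\ge\tau$ has $|Q(U)|\ge|S|/2$.*

*Proof.* Keep each edge independently with probability $\min\{1,10\ln(MN)/\nu\}$. The degree bound holds with high probability.

Consider any pair $(U,S)$ with $|U|\le s+E$, $|U|+a(S)\ge\tau$, and $|Q(U)|<|S|/2$. Put $m=|S|$. Then $m\ge2E\ge2D$ and $|U|\ge s-m$. Let $w$ be an integer median of the numbers $|\Gamma_G(f)\cap U|$ for $f\in S$. Then $w>\nu$, and the pair spans at least $mw/2$ edges of $G$. It becomes a hole with probability at most $(MN)^{-5mw/\nu}$.

To count these pairs, choose $D$ accounts of $S$ with at most $w$ neighbors in $U$. Let $X$ be the types avoiding all of them. Since $|X|<s$,
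$$
|U\setminus X|\le Dw,\qquad |X\setminus U|\le m+Dw.
$$
Each of $D$, $m$, and $2Dw$ is at most $mw/\nu$. The number of pairs with given $m$ and $w$ is therefore at most
$$
M^{m+D}(N+1)^{m+2Dw}\le(MN)^{4mw/\nu}.
$$
Summing over $m$ and $w$ bounds the failure probability by $(MN)^{1-2E}$. ∎

Let $0\le b\le a$ be balances that are multiples of $1/L$, for a positive integer $L$. Define the *value* of a hole to be $|U|+b(S)$.

**Claim 4 (One repair).** *Let $H\subseteq G$, and let $(X,S)$ be an admissible hole of $H$ of maximum value $v>\tau$. There is a random set of edges of $G$ whose addition leaves every hole $(U,S')$ with $U\subseteq X$ with value at most $v-1/L$. Each type receives at most one edge, and receives one with probability at most $1/E$.*

*Proof.* In any graph, the maximum flow from unit requests on $X$ into $b$ is
$$
|X|+b([M])-\max\{|U|+b(S'):(U,S')\text{ is a hole and }U\subseteq X\}. \tag{4}
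$$
By (1), an admissible hole of $G$ has value at most $s+\Delta_0+E\le\tau-E$. The maximum flow in $G$ thus exceeds that in $H$ by at least $E$.

Choose both flows in multiples of $1/L$. Their difference decomposes into cycles and at least $EL$ simple augmenting paths of value $1/L$. A path leaves a type along an edge where the $G$-flow exceeds the $H$-flow. These excesses total at most one at each type, so a type lies on at most $L$ paths.

Add the forward edges of a uniformly chosen path. The maximum flow in $H$ rises by at least $1/L$, and (4) gives the claim. ∎

### 4.2 Counting the repairs

*Proof of Proposition 2.* Start from $H=H_1$. Run stages $L=1,2,4,\ldots$, ending with the first $L\ge M$. Stage $L$ uses $b_f=\lfloor La_f\rfloor/L$. While some admissible hole has value above $\tau$, choose a hole $(X,S)$ of maximum value, with $X$ inclusion-maximal among such holes, and apply Claim 4.

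At $L=1$ we have $b=0$, so no repair is needed. On entering a later stage, each $b_f$ rises by at most $1/L$. Every admissible hole in that stage therefore has value at most $\tau+|S|/L$.

Consider the repairs made while the maximum value is $\tau+j/L$, where $1\le j\le M$. Each chosen hole has $|S|\ge\max\{j,2E\}$. It is also a hole of $H_1$, so Claim 3 gives
$$
|Q(X)|\ge x:=\max\{j/2,E\}.
$$

Suppose $(X,S)$ is chosen before $(X',S')$ at this value. Both were holes when the first was chosen, and $X'\not\subseteq X$ by Claim 4. At that time,
$$
(X\cup X',S\cap S')\quad\text{and}\quad(X\cap X',S\cup S')
$$
were also holes, and their values summed to twice the maximum. If the first were admissible, both would have had maximum value. This contradicts the maximality of $X$. By (3), $|Q(X)\cap Q(X')|<D$.

There cannot be $r=\lceil2M/x\rceil$ such sets $Q(X)$. Since $x^2\ge4MD$, their union would have size at least
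$$
rx-\binom r2D\ge r\Big(x-\frac{MD}x\Big)\ge\frac34rx>M.
$$
Hence at most $4M/j$ repairs occur at this value. Summing over $j$ and the stages gives $O(N\log^2N)$ repairs on every execution.

Whatever the earlier choices, a repair gives a fixed type an edge with probability at most $1/E$. By binomial domination and Chernoff's bound, with high probability every type gains $O(N\log^2N/E)$ edges.

In the last stage, rounding removes at most one unit of capital in total. Every admissible hole then has $|U|+a(S)\le\tau+1$, so $H$ has shortfall at most $3E+1$. Its type degrees are
$$
O\big(N(D\log N+\log^2N)/E\big)=O(E).
$$
Claim 1 completes the proof. ∎

## 5 Facilities that resist revocation

The quantity $\operatorname{Ret}(G,s)$ does not depend on the inherited balances, so adding money to a fixed graph cannot increase it. Idle capital matters because it makes more graphs serviceable. Some of those graphs cannot be thinned much.

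**Proposition 3 (The exponent is sharp).** *Fix $\theta,\gamma\in(0,1)$ and $\varepsilon>0$. There is a sequence of serviceable facilities with $N\to\infty$, $s/N\to\theta$, all balances $1/2$, and $\Delta_0\le N^\gamma$, such that*
$$
\operatorname{Ret}(G,s)\ge N^{(1+\gamma)/2-\varepsilon}.
$$

These facilities satisfy Assumption 1 for a suitable $\beta$, and an unrestricted redesign would cost $\Theta(\sqrt N)$.

The construction has many overlapping account sets $S_w$. For each $w$, one request uses nearly all capital outside $S_w$. Some further types must then borrow inside $S_w$, and each of their permissions helps for only one $w$. Most of the work lies in showing that the original graph serves every request.

### 5.1 The permission graph

Notation introduced here is local to this section and the appendices. Assume $\varepsilon<\gamma$, and put $\gamma'=\gamma-\varepsilon$. Fix a sufficiently large integer $n$, and set
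$$
k=\Big\lceil\frac{n(1-\gamma')}{2\gamma'}\Big\rceil,\qquad h=2\lceil n^{1/3}\rceil,\qquad t=1+\Big\lceil\frac{10(n+k)}h\Big\rceil.
$$
Let $p\to\infty$ through the primes, and put $q=p^k$. We write $\Xi$ for any factor $p^{O(n^{2/3})}$, possibly different at each use. The constant in this exponent does not depend on $n$ or $p$.

**Claim 5 (Tangent subspaces).** *There are disjoint sets $Y,O\subseteq\mathbb F_p^n$, subspaces $\Lambda_e\subseteq\mathbb F_p^n$ of codimension $h$ for $e\in Y$, and an integer $d$, with $|Y|\ge p^n/\Xi$ and $q/\Xi\le d\le q|Y|/(2p^n)$, such that:*

*(a) $(e+\Lambda_e)\cap(Y\cup O)=\{e\}$ for every $e\in Y$;*

*(b) every $A\subseteq\mathbb F_p^n\setminus O$ meets $e+\Lambda_e$ for at least $2d|A|/q$ elements $e\in Y$.*

Appendix A obtains these objects from integer points on a sphere.

We first build a graph on *cells*, which will later become groups of accounts. For each $e\in Y$ and each coset of $\Lambda_e$, create $q^2$ cells of *class* $e$. Write $A_f$ for the coset of cell $f$. Give each cell an independent uniformly random affine map $F_f:\mathbb F_p^n\to\mathbb F_p^k$. In $\mathbb A=\mathbb F_p^n\times\mathbb F_p^k$, define
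$$
W_f=\{(y,F_f(y)):y\in A_f\},\qquad S_w=\{f:w\in W_f\}.
$$
There are $M_0=|Y|p^hq^2$ cells. Each $S_w$ has expected size $m=|Y|q$. Each cell belongs to $S_w$ for exactly a fraction $m/M_0$ of the points $w\in\mathbb A$. Put
$$
\sigma=\lceil p\sqrt{M_0}\rceil,\qquad u=M_0-m-d|O|-2\sigma.
$$
For large $n$, we have $\sigma=o(m)$ and $u=(1-o(1))M_0$. There are two kinds of types.

- **Tangent types.** Create $d$ types for each shift $c\in\mathbb F_p^n$. They may use a cell $f$ of class $e$ exactly when $A_f=c+e+\Lambda_e$. There are $dp^n\le m/2$ tangent types.
- **Screening types.** Create $p^tu$ types. Type $i$ draws $t$ independent uniform affine functions $\mathbb A\to\mathbb F_p$, with common zero set $Z_i$. It may use cell $f$ exactly when $Z_i\cap W_f=\emptyset$.

Let $U_w=\{i:w\in Z_i\}$. Each pair $(U_w,S_w)$ is a hole. With probability tending to one, the following statements all hold.

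1. Every $S_w$ has at most $m+\sigma$ cells, including at least $q/2$ of each class.
2. Every $U_w$ has between $u-\sigma$ and $u+\sigma$ types.
3. Any two distinct points lie together in at most $M_0/4$ sets $Z_i$. Any $k+1$ affinely independent points lie together in at most $p$.

Indeed, these counts are binomial with means $m$, $q$, $u$, $up^{-t}$, and $up^{-tk}\le1/p$, respectively. Each bound fails with probability $e^{-\Omega(p)}$, and the number of bounds is polynomial in $p$.

### 5.2 Service

The next claim says that every hole among the screening types is, up to a small error, caused by common points.

**Claim 6 (Common points).** *There is an integer $D$ with $p\le D\le p^n\Xi$ for which the following holds with probability tending to one. From any hole $(U,S)$ in which $U$ consists of screening types, one can remove at most $D$ types and $D$ cells so that every remaining $W_f$ meets the intersection of the remaining $Z_i$.*

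The intersection of an empty family is $\mathbb A$. Appendix B gives the proof. Fix an outcome satisfying Claim 6 and properties 1–3.

**Claim 7 (Size of holes).** *Every hole $(U,S)$ of the cell graph with $|S|>D$ has $|U|+|S|\le M_0+2D$.*

*Proof.* Apply Claim 6 to the screening types in $U$. Let $U'$ and $S'$ be what remains, and put $Z=\bigcap_{i\in U'}Z_i$. Since $S'$ is nonempty, $Z$ is a nonempty affine subspace. Let $U_{\rm tan}$ be the tangent types in $U$.

First suppose $|U'|\le p$. Then $U$ has at most $2D$ screening types. A single tangent type reaches $|Y|q^2\ge dp^n$ cells, so $|U_{\rm tan}|+|S|\le M_0$. The claim follows in this case.

Otherwise $\dim Z<k$ by property 3. It suffices to show that $|U'|+|S'|+|U_{\rm tan}|\le M_0$. If $\dim Z\ge1$, this follows from
$$
|U'|\le M_0/4,\qquad |S'|\le2mp^{k-1}=o(M_0),\qquad |U_{\rm tan}|\le m=o(M_0).
$$

Finally, suppose $Z=\{w\}$ with $w=(y,v)$. Then $U'\subseteq U_w$ and $S'\subseteq S_w$. A tangent type with shift $c$ reaches all class-$e$ cells of $S_w$ whenever $y-c\in e+\Lambda_e$. At most $d|O|$ tangent types have $y-c\in O$. By Claim 5(b) and property 1, the other members of $U_{\rm tan}$ reach at least their own number of cells in $S_w$. None of those cells lies in $S'$. Hence
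$$
|U'|+|S'|+|U_{\rm tan}|\le(u+\sigma)+(m+\sigma)+d|O|=M_0.\qquad∎
$$

Now put $L=\lceil p^t\theta/(1-\theta)\rceil$ and $s=LM_0$. Replace each cell by $2L$ accounts of balance $1/2$, each with that cell's permissions. Give the cell $L-1$ *local* types that may use these accounts. Add $4DL$ *open* accounts of balance $1/2$ that accept every type. Then $\Delta_0=2DL$, and
$$
N=p^tu+dp^n+(L-1)M_0,
$$
so $s/N\to\theta$.

To check (1), take a nonempty set $U$ of at most $s$ types, and let $S$ be the cells it does not reach. It reaches $L(M_0-|S|)+2DL$ units of capital. If $|S|\le D$, this is at least $s$. Otherwise Claim 7 bounds its nonlocal types by $M_0-|S|+2D$. It has at most $(L-1)(M_0-|S|)$ local types, so (1) holds again.

### 5.3 The cost of any retrofit

*Proof of Proposition 3.* Let $(H,a')$ be a retrofit. For $w=(y,v)$, let $R_w$ consist of $U_w$, the tangent types with $y-c\in Y\cup O$, and the local types of cells outside $S_w$. By property 2,
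$$
|R_w|\le LM_0-m+d|Y|\le s.
$$
For uniformly random $w\in\mathbb A$,
$$
\mathbb E|R_w|\ge L(M_0-m)+d|Y|-3\sigma. \tag{5}
$$

The open accounts hold at most $4DL$. The capital outside the cells of $S_w$ therefore has expectation at most
$$
(s+\Delta)(1-m/M_0)+4DL\le L(M_0-m)+\Delta+4DL.
$$

Within $R_w$, only tangent types can reach the cells of $S_w$. Take a tangent type $i$ and a cell $f$ that it may use. By Claim 5(a), exactly one point $w\in W_f$ has $i\in R_w$. Each tangent type reaches at most $J$ units in $H$. The capital that $R_w$ reaches inside $S_w$ thus has expectation at most
$$
dp^nJ/|\mathbb A|=dJ/q\le J.
$$

Averaging the service inequalities for the sets $R_w$ and using (5) gives
$$
\Delta+J\ge d|Y|-3\sigma-4DL.
$$
Here $d|Y|\ge p^{n+k}/\Xi$, while $\sigma\le p^{k+n/2}\Xi$ and $DL\le p^n\Xi$. For large $n$, we obtain
$$
N=p^{n+2k+O(n^{2/3})},\qquad \Delta_0\le p^n\Xi,\qquad \operatorname{Ret}(G,s)\ge p^{n+k}/\Xi.
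$$
As $n$ grows, $n/(n+2k)\to\gamma'$ and $(n+k)/(n+2k)\to(1+\gamma')/2$. A sufficiently large fixed $n$ gives both stated bounds. ∎

## 6 Related work and conclusion

The model and the unrestricted square-root bound are due to Chitra, Schneider, and Thogiti [1]. They optimize either over all graphs or over balances on one graph. Chou, Chua, Teo, and Zheng [2] use expanders to approximate complete flexibility under every demand. Our starting graph is arbitrary, subject to providing the service.

With unit balances, condition (1) describes a concentrator. Nakamura and Masson [3] show that full-capacity concentrators must be dense. The example in Proposition 1 adapts the fat-and-slim concentrator of Oruç and Huang [4]. Its logarithm comes from the standard counting argument for dispersers [5]. Claim 2 uses only $a_f\le1$. It therefore also shows that every concentrator with $N$ inputs, $s$ outputs, and capacity $s$ has a subgraph of input degree $O((s/E)\log N)$ that matches all but $E$ of any $s$ inputs.

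The closest sparsification results concern general bipartite graphs. Goel, Kapralov, and Khanna [6] relate matching covers to Ruzsa–Szemerédi graphs. Assadi, Bernstein, Langley, Lau, and Wang [7] show that a nearly linear number of edges cannot always preserve the load of every client set within a constant factor. Hoppenworth, Mahabadi, and Tarnawski [8] give further bounds for that problem. These works do not assume that every small client set can be matched. That hypothesis makes our upper bounds possible. It is also the main constraint on Proposition 3, whose example must satisfy every service cut.

Several techniques are borrowed. Claim 1 uses slack in large sets as Feldman, Friedman, and Pippenger do [9]. Section 4 resembles the counting of cores in connectivity augmentation [10]. Claim 5 uses Behrend's sphere [11], in the manner of known induced-matching constructions [12]. Appendix B combines the fingerprint method of Kleitman and Winston [13] with a moment argument of the kind used for non-expanding sets in Grassmann graphs [14].

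Our bounds are worst-case existence statements for batch service and one failed source. We do not give an efficient algorithm for the whole retrofit, and the upper bounds do not cover arbitrarily small or nearly full accounts. A subpolynomial gap remains when $\Delta_0$ is a power of $N$. Within these limits, idle capital tells a curator how much delisting is guaranteed to achieve. Graphs that need none come within a factor $O(\sqrt{\log N})$ of the square-root cost. For graphs that need a polynomial amount, the right to grant permissions can be worth a polynomial factor.

## Appendix A. Construction of the tangent subspaces

*Proof of Claim 5.* Put $b=\lceil p^{1/h}\rceil$ and $R=\lfloor p/(nb)\rfloor$. Squared Euclidean length takes at most $nR^2+1$ values on $\{0,\ldots,R\}^n$. Some level set $Y_0$ therefore has
$$
|Y_0|\ge R^n/(nR^2+1)\ge p^n/\Xi.
$$

Write $e\in Y_0$ in base $b$ as $e=\sum_{j<h}b^je^{(j)}$. Let $\Lambda_e$ be any subspace of codimension $h$ that is orthogonal modulo $p$ to all the digit vectors $e^{(j)}$.

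Suppose $y\in Y_0\cap(e+\Lambda_e)$. The integers $\langle e^{(j)},y\rangle$ and $\langle e^{(j)},e\rangle$ are congruent modulo $p$ and lie in $[0,p)$, so they are equal. Thus $\langle e,y\rangle=\langle e,e\rangle$. Since $y$ and $e$ have the same length, $y=e$.

Set $d=\lfloor q|Y_0|/(4p^n)\rfloor$. For $A\subseteq\mathbb F_p^n$, let $\partial A$ be the set of $e\in Y_0$ for which $e+\Lambda_e$ meets $A$. Choose $O$ to maximize
$$
d|O|-\tfrac q2|\partial O|,
$$
and put $Y=Y_0\setminus\partial O$.

Comparison with the empty set gives $|\partial O|\le2dp^n/q\le|Y_0|/2$. The size bounds follow. No coset $e+\Lambda_e$ with $e\in Y$ meets $O$, which proves disjointness and (a). For $A$ disjoint from $O$, comparison with $O\cup A$ gives $d|A|\le\frac q2|\partial A\cap Y|$. This is (b). ∎

## Appendix B. Holes and common points

*Proof of Claim 6.* Let $V$ be the vector space of affine functions $\mathbb A\to\mathbb F_p$, so $|V|=p^{n+1}q$. Let $P_f\subseteq V$ be the subspace vanishing on $W_f$. It has size $p^hq$.

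Identify the function $(y,v)\mapsto x\cdot v+\phi(y)$ with $(x,\phi)\in\mathbb F_p^k\times V_0$, where $V_0$ is the space of affine functions of $y$. Then
$$
P_f=\{(x,\Phi x)+\omega:x\in\mathbb F_p^k,\ \omega\in P_f^0\}.
$$
Here $P_f^0\subseteq V_0$ is the fixed subspace vanishing on $A_f$. The map $\Phi x=-x\cdot F_f$ is a uniformly random linear map $\mathbb F_p^k\to V_0$.

Put $\eta=p^{-h}$. For a set $B\subseteq V$, we use three terms.

- $B$ *fills* a subspace $\Pi$ if $|\Pi\setminus B|\le\eta|\Pi|$.
- $B$ *traps* a cell $f$ if $|P_f\setminus B|\le\eta|P_f|/2$.
- $B$ *explains* $f$ if it fills some subspace $\Pi\supseteq P_f$ of codimension at most one in $V$.

**Step 1: a fixed set rarely traps a cell without explaining it.** We show that, for fixed $B$ and $f$,
$$
\Pr(B\text{ traps but does not explain }f)\le\Xi/q^2. \tag{6}
$$
We may assume that $B$ does not fill $V$. The indicator $g$ of $V\setminus B$ then has mean greater than $\eta$.

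Index the Fourier characters of $V$ by linear functionals $\ell$, and normalize coefficients by the uniform measure. Put $\delta=q^{-1/(h-2)}$, and let
$$
\mathcal L=\{\ell\ne0:|\hat g(\ell)|>\delta\}.
$$
Parseval's identity gives $|\mathcal L|\le\delta^{-2}$. Write $g=\mathbb Eg+g_1+g_2$, where $g_1$ is the part supported on $\mathcal L$. Both parts are real, and $\|g_1\|_\infty\le1/\delta$. Consequently,
$$
\mathbb Eg_2=0,\qquad\|g_2\|_2\le1,\qquad\|g_2\|_\infty\le2/\delta,\qquad|\hat g_2(\ell)|\le\delta.
$$
The quantities $1/\delta$ and $\eta^{-h}$ are both of the form $\Xi$.

*Cells inside a kernel from $\mathcal L$.* Fix $\ell\in\mathcal L$ such that $B$ does not fill $\Pi=\ker\ell$. The event $P_f\subseteq\Pi$ has probability zero or $1/q$. In the second case, condition on it and fix $\omega\in P_f^0$.

For linearly independent $x,x'$, the points $(x,\Phi x)+\omega$ and $(x',\Phi x')+\omega$ are independent and uniform on the fibers of $\Pi$ over $x$ and $x'$. All these fibers have equal size. Two uniform vectors are linearly dependent with probability at most $2p/q$. Expanding the square, and applying Jensen's inequality over $\omega$, gives
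$$
\mathbb E\big[(\mathbb E_{P_f}g-\mathbb E_\Pi g)^2\mid P_f\subseteq\Pi\big]\le2p/q.
$$
Since $\mathbb E_\Pi g>\eta$, trapping has conditional probability at most $8p/(q\eta^2)$. Summing over $\mathcal L$ contributes at most $\Xi/q^2$ to (6).

*All other cells.* If $P_f$ lies in no kernel from $\mathcal L$, then $\mathbb E_{P_f}g_1=0$. Trapping then forces $|\mathbb E_{P_f}g_2|\ge\eta/2$.

A uniform linear map $\Psi:\mathbb F_p^k\to V$ has an invertible first block with probability at least $1/2$. Given that event, its image is distributed as the graph of $\Phi$. Because $h$ is even, Jensen's inequality yields
$$
\mathbb E(\mathbb E_{P_f}g_2)^h\le2\max_\omega\ \mathbb E_{x_1,\ldots,x_h}\mathbb E_\Psi\prod_{j=1}^hg_2(\omega+\Psi x_j).
$$

The uniform vectors $x_1,\ldots,x_h$ have rank $h-c$ with probability at most $(hp^h/q)^c$. We bound the inner expectation according to $c$.

- If $c=0$, the images are independent and uniform, so it is zero.
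- If $c=1$, let $\sum_j\alpha_jx_j=0$ be the nontrivial relation. Fourier expansion bounds its absolute value by $\sum_\ell\prod_j|\hat g_2(\alpha_j\ell)|$. This vanishes if some $\alpha_j=0$. Otherwise Cauchy–Schwarz bounds it by $\delta^{h-2}=1/q$.
- If $c\ge2$, keep $h-c$ independent factors and bound the others by their supremum. Its absolute value is at most $(2/\delta)^c$.

For large $n$, the moment is therefore at most
$$
2\left(\frac{hp^h}{q^2}+\sum_{c\ge2}\Big(\frac{2hp^h}{q\delta}\Big)^c\right)\le\frac\Xi{q^2}.
$$
Markov's inequality costs a factor $(2/\eta)^h=\Xi$. This proves (6).

**Step 2: few sets $B$ are needed.** For a set $T$ of cells, put $B_T=\bigcup_{f\in T}P_f$. Every cell set $S$ has a subset $T$ of size at most $2p^{n+1}$ such that $B_T$ traps all of $S$. To find it, repeatedly add an untrapped cell. Each addition enlarges $B_T$ by more than $q/2$.

Call any set of at most $2p^{n+1}$ cells *short*. There are at most $2^{p^{n+2}}$ short sets. Fix one, and condition on its maps. The other cells remain independent. By (6), the expected number of them that $B_T$ traps without explaining is at most some $\mu\le p^n\Xi$.

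Put $D_1=\lceil\max\{6\mu,p^{n+3}\}\rceil$ and $D=2D_1$. By Chernoff's bound, this number reaches $D_1$ with probability at most $2^{-D_1}$. With probability tending to one, every short $T$ therefore leaves at most $D$ cells trapped but unexplained, including those in $T$.

**Step 3: few screening types are exceptional.** Fix the cells. If type $i$ drew the functions $\psi_1,\ldots,\psi_t$, put
$$
\mathcal F_i=1+\operatorname{span}(\psi_1,\ldots,\psi_t)\subseteq V.
$$
Call $i$ *exceptional for $T$* if $\mathcal F_i$ avoids $B_T$ but meets a subspace $\Pi$ of codimension at most one that $B_T$ fills.

Write $\Pi=\ker\ell$, allowing $\ell=0$, and condition on the values $\ell(\psi_j)$. If all vanish, then $\mathcal F_i$ meets $\Pi$ only when $\ell(1)=0$. In that case the points $1+\psi_j$ are independent and uniform in $\Pi$.

Otherwise suppose $\ell(\psi_1)\ne0$, and condition also on $\psi_1$. The points
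$$
1+\psi_j-\frac{\ell(1+\psi_j)}{\ell(\psi_1)}\psi_1,\qquad 2\le j\le t,
$$
lie in $\mathcal F_i$ and are independent and uniform in $\Pi$.

Summing over $\Pi$, a type is exceptional with probability at most $|V|\eta^{t-1}$. By the choice of $t$, the expected number of exceptional types is at most one. The union bound of Step 2 applies again. With probability tending to one, every short $T$ has at most $D$ exceptional types.

**Step 4: the common points.** Let $(U,S)$ be a hole among the screening types. Choose a short $T\subseteq S$ such that $B_T$ traps all of $S$. Remove the unexplained cells and the exceptional types. If no type remains, there is nothing to prove.

For $i\in U$ and $f\in T$, the sets $Z_i$ and $W_f$ meet. Members of $\mathcal F_i$ equal one on $Z_i$, while members of $P_f$ vanish on $W_f$. Hence $\mathcal F_i$ avoids $B_T$.

Take a remaining cell $f$ and a filled subspace $\Pi\supseteq P_f$ that explains it. Every remaining type has $\mathcal F_i\cap\Pi=\emptyset$. In particular, $1\notin\Pi$. Thus $\Pi$ is the hyperplane of functions vanishing at some point $w\in\mathbb A$.

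The inclusion $P_f\subseteq\Pi$ gives $w\in W_f$. For each remaining type, $\mathcal F_i\cap\Pi=\emptyset$ forces $\psi_1(w)=\cdots=\psi_t(w)=0$. So $w$ lies in $W_f$ and in every remaining $Z_i$. ∎
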